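# Constructing Shortest Programs from Example Computations with Asymptotically Fewest Expected Revisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biermann and Krishnaswamy gave a synthesizer which converges to a shortest program executing all partial traces of a target. Their argument permits $n^{(k-1+o(1))n}$ revisions, where $n$ is the size of that program and instructions branch at most $k\ge2$ ways. We determine the optimal expected number of revisions, including its leading constant. We assume a fixed finite instruction set with known conditions, and an order of examples independent of the synthesizer's random choices. A randomized synthesizer then keeps all their guarantees with at most $(\frac{k-1}{2}+o(1))n^2\ln n$ expected revisions. If there is an input instruction with $k$ unrestricted outcomes, no synthesizer does better in the worst case, even on traces of polynomial length. Under the same assumptions, allowing a fixed number $\Delta$ of spare instructions divides the optimum by $\Delta+1$. Allowing a fixed factor $c>1$ in size reduces it to $(\frac{(k-1)c}{c-1}+o(1))\,n\ln n$.

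## 1. INTRODUCTION

A trace synthesizer is a procedure which receives records of example calculations one at a time and, after each, proposes a program to account for them. A *revision* occurs whenever the proposal changes. Biermann and Krishnaswamy [3, Theorem 2] proved that their synthesizer makes finitely many revisions, that its last proposal executes every partial trace of the intended program, and that no shorter program does so.

Each revision obliges the user to examine a new program, so their number matters. The proof in [3] bounds it by the number of programs no larger than the final one. For $n$ instances of instructions with $k$-way branching, this is $n^{(k-1+o(1))n}$.

We obtain the same three conclusions with an expected

$$\Big(\frac{k-1}{2}+o(1)\Big)\,n^2\ln n$$

revisions. The instruction set is fixed and finite, its conditions are known, and the order of the examples is arbitrary but independent of the synthesizer's random choices.

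The main work is to show that this figure is optimal whenever some input instruction has $k$ unrestricted outcomes. The target has a description of only $O(n\log n)$ bits. A synthesizer which must end with a shortest program can nevertheless be forced to learn nearly a whole new description each time the program grows by one instruction.

We also find what is saved by accepting a longer program. Suppose $s(m)$ instances are permitted when $m$ would suffice. For every nondecreasing computable $s$ with $m\le s(m)=O(m^{2-\varepsilon})$, we prove asymptotically equal upper and lower bounds under the same assumptions. These results concern revisions and do not reduce running time.

Section 2 illustrates the difficulty and Section 3 fixes notation. Section 4 gives the synthesizer and proves the upper bound. Section 5 constructs a family of test programs, which Section 6 uses to prove the lower bound.

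## 2. REVISING AN EXAMPLE

Suppose the instructions are *start*, *halt*, and *read*, and that *read* obtains one of the letters $\mathtt a,\mathtt b$. The user first shows a calculation which halts after reading $\mathtt{aa}$. A shortest program has four instances: a start, a halt, and two reads $R_1,R_2$, with $\mathtt a$ leading from $R_1$ to $R_2$ and from $R_2$ to the halt.

The next two calculations halt after $\mathtt{ba}$ and $\mathtt{bb}$. With four instances, $\mathtt b$ must also lead from $R_1$ to $R_2$ and from $R_2$ to the halt. Every transition is now determined.

A fourth calculation reads $\mathtt{ab}$ and continues reading. This requires a fifth instance $R_3$, and $\mathtt b$ must now lead from $R_1$ to $R_3$. A transition which was forced at size four has become impossible at size five. We will see that one extra instance can free almost the entire transition table, and that this can happen at nearly every size in succession.

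## 3. BASIC DEFINITIONS

Fix a set of $q$ instructions, including *start* and *halt*. The *conditions* of an instruction are the satisfiable minterms of the atoms that may be tested after it. Each instruction has at most $k$ conditions, where $k\ge2$, and *halt* has none. The atoms are assumed known in advance.

A *partial trace* records at least two consecutive instructions of a computation, together with the memory contents around them. It need not begin with *start* or end with *halt*. The memory contents determine which condition held after each instruction, even if the user did not note it. Thus a partial trace has a *skeleton*, the alternating sequence of its instructions and conditions.

An *incomplete program* $P$, or simply a program, is a finite set of *instances* of instructions joined by transitions. At most one instance is a start. Each instance has at most one outgoing transition for each condition of its instruction. The program is *complete* if it has a start and all these transitions are present. Its *size* $|P|$ is its number of instances. Programs differing only in the names of instances are identified.

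A program *executes* a skeleton, and every partial trace having that skeleton, if the skeleton labels one of its paths. As in [3], a program is assumed to execute only countably many partial traces. An *enumeration* for $P$ is an infinite sequence listing exactly these traces, with repetitions permitted.

**Lemma 1.** The number of programs of size $m$ is at most
$$v_m=(125q)^m(m+1)^{(k-1)m}.$$

To prove this, number the conditions of each instruction. The transitions on first conditions form a partial function on $m$ points, whose components are rooted trees or cycles of rooted trees. Write each tree as a string of parentheses, and end each component with a mark giving its type. After padding, this is a string of length $3m$ over five symbols, and it determines the partial function up to renaming. There remain at most $q^m$ choices of instructions and $(m+1)^{(k-1)m}$ choices of the other transitions. This completes the proof.

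An *allowance* is a nondecreasing computable integer function $s$ with $s(m)\ge m$. Let $m^-$ be the largest positive integer with $s(m^-)<m$, or $0$ if there is none. The *levels* of $n$ are the positive terms of the decreasing sequence $n,\ n^-,\ (n^-)^-,\dots$. Define
$$\Lambda(n)=\sum_{m\text{ a level of }n}m\ln m .$$
For $s(m)=m$, the levels are $n,n-1,\dots,1$.

A *synthesizer* is a possibly random map from finite sequences of partial traces to programs. It need not be computable. We write $P_i$ for its output on $T_1,\dots,T_i$, and count a revision whenever $P_{i+1}\ne P_i$.

A synthesizer is *$s$-complete* if, for every program and every fixed enumeration for it, the following holds with probability one. The outputs converge to a program which executes all the traces and has size at most $s(n)$, where $n$ is the least size of a program executing them all. For $s(m)=m$, this is the conclusion of [3, Theorem 2].

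Constants in asymptotic statements may depend on $k$, $q$, and $s$.

## 4. THE SYNTHESIS METHOD

Give each program of size $m$ the *weight* $\omega(m)$, where
$$\omega(0)=1,\qquad \omega(m)=\frac{\omega(m^-)}{2^m v_m}.$$
Since $m^-$ and $2^mv_m$ are nondecreasing in $m$, induction shows that $\omega$ is nonincreasing.

Let $m_i$ be the least size of a program executing $T_1,\dots,T_i$. Let $V_i$ be the finite set of programs of size at most $s(m_i)$ which execute these traces. Both can be found by exhaustive search. The synthesizer proceeds as follows.

```
for i = 1, 2, 3, ... do
    receive T(i) and compute m(i) and V(i);
    if i > 1 and m(i) = m(i-1) and P(i-1) executes T(i)
        then P(i) := P(i-1)
        else draw P(i) from V(i) with probability proportional to weight
```

When $s(m)=m$, it keeps its program until a trace contradicts it, and then draws uniformly among the shortest programs that remain.

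**Theorem 1.** For every outcome of the random choices, $P_i$ executes $T_1,\dots,T_i$, and $|P_i|\le s(m_i)$.

This holds because both branches of the conditional leave $P_i$ in $V_i$. The next theorem gives completeness and bounds the revisions.

**Theorem 2.** Let $P$ be an incomplete program. Let $T_1,T_2,\dots$ be an enumeration for $P$, fixed independently of the random choices, and let $n$ be the least size of a program executing every $T_i$. For every outcome there is a program $P_0$ such that

1. $P_i=P_0$ for all sufficiently large $i$;
2. $P_0$ executes every $T_i$;
3. $|P_0|\le s(n)$, so $P_0$ is a shortest such program when $s(m)=m$.

Moreover, the expected number of revisions is at most
$$M(n)=2n+\sum_{m\text{ a level of }n}m\big[(k-1)\ln(m+1)+\ln(250q)\big]=\big(k-1+O(1/\ln n)\big)\Lambda(n).$$
For $0<\delta\le1$, the probability of more than $(1+\delta)M(n)$ revisions is at most $e^{-\delta^2M(n)/3}$.

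For the proof, call a maximal run of indices with the same $m_i$ a *period*. Since $m_i$ is nondecreasing and at most $n$, there are at most $n$ periods. Within a period the finite sets $V_i$ decrease. In the last period they therefore become constant, after which $P_i$ is never replaced. Every member of the final set executes all the traces, and some member has size $m_i$. Hence the final value of $m_i$ is $n$, and (1)–(3) follow.

Let $A_i$ be the total weight of $V_i$. Let $U_i$ be the total weight of all programs, of any size, which execute $T_1,\dots,T_i$. The sequence $U_i$ is nonincreasing, and
$$\omega(n)\le U_i\le\sum_{m\ge1}v_m\,\omega(m)\le\sum_{m\ge1}2^{-m}=1.$$
If $m>s(m_i)$, then $m^-\ge m_i$. The programs too large for $V_i$ therefore have total weight at most
$$\sum_{m>s(m_i)}2^{-m}\omega(m^-)\le\omega(m_i)\le A_i .$$
Thus $A_i\le U_i\le 2A_i$.

We claim that, given the times of all earlier draws, $P_i$ is distributed on $V_i$ in proportion to weight. This is true after a fresh draw. If instead $P_i$ is retained, its distribution is conditioned on membership in $V_{i+1}\subseteq V_i$, which preserves the claim.

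Consequently the revisions inside periods are independent events. The one between $i$ and $i+1$ has probability
$$1-A_{i+1}/A_i\le\ln(A_i/A_{i+1}).$$
Over a period from index $i$ to index $i'$, these probabilities sum to at most
$$\ln(A_i/A_{i'})\le\ln2+\ln(U_i/U_{i'}).$$
For the last period, take $i'$ after the sets have become constant. Add these estimates, and allow one revision at each change of period. Since $U_i$ is nonincreasing, the total is at most
$$n(1+\ln2)+\ln(1/\omega(n))\le M(n).$$

The number of revisions is thus bounded by a sum of independent zero-one variables with mean at most $M(n)$. Chernoff's inequality gives the tail estimate.

Finally, the levels below $n^{1/3}$ sum to at most $n^{2/3}$, and the others sum to at most $3\Lambda(n)/\ln n$. Since $\Lambda(n)\ge n\ln n$, the asymptotic form of $M(n)$ follows. This completes the proof.

The corollary in [3], that $P_0$ is equivalent to $P$ when $P$ is complete, is derived there from (2) and so carries over. If atoms are discovered as the user notes them, the method can be restarted at each new atom with the old traces retained. The bound then applies after the last discovery.

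The convergence argument is Gold's identification by enumeration [6]. Papazov and Flammarion [10] have recently used enumeration to obtain minimum-state machines from observed computations. In the related problem of finding a smallest separating automaton with a teacher, Laumen, Snel, and Vaandrager [8] prove a bound of $n^{(k-1+o(1))n}$ conjectures.

Drawing a random consistent hypothesis, and estimating revisions by a telescoping logarithm, are ideas due to Podnieks (see [5]) and Maass [9]. For $s(m)=m$, Theorem 2 applies their rule once at each size. The contributions here are the weights for a general allowance and the matching lower bound. The description length and VC-dimension of $n$-state automata are only $(k-1+o(1))n\log_2 n$ [7], so those quantities cannot explain a lower bound of order $n^2\log n$.

## 5. DESIGN OF THE TEST PROGRAMS

Suppose that *start* has only the empty condition and that an instruction *read* has $k$ conditions, which we call *letters*. Two of the letters are named $\mathtt a$ and $\mathtt b$. For a nonempty word $u=u_1\cdots u_t$ and $I\in\{\mathit{read},\mathit{halt}\}$, write $\langle u,I\rangle$ for the skeleton
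$$\mathit{start},\ \mathit{read},\ u_1,\ \mathit{read},\ u_2,\ \dots,\ \mathit{read},\ u_t,\ I .$$
We say that the instruction set has a *free read* if, in addition, each such skeleton belongs to some partial trace. An instruction which places an arbitrary input letter in a memory cell is an example.

In this section and the next, assume a free read and $s(m)=O(m^{2-\varepsilon})$ for some $\varepsilon>0$. Let $n$ be large and put $r=\lceil\ln n\rceil$. A word is *short* if its length is $n^{O(1)}$. All such bounds will be uniform over the choices made.

A *block* is a word $\mathtt b^t x$, where $0\le t<r$ and $x$ is a letter other than $\mathtt b$. There are $d=(k-1)r$ blocks. Name five of them $\rho,\bar\rho,\tau,\sigma,\mu$, taking $\rho=\mathtt b^{r-1}\mathtt a$. The other $d-5$ are *key blocks*.

We construct test programs of every size $m$ with $n^{1/3}\le m\le n$. Write uniquely
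$$m=rj+\ell+4,\qquad 1\le\ell\le r,$$
and call $j$ the *degree* of $m$. The *points* of this size are the integers modulo $j$. Put $w=\lfloor\sqrt{s(m)}\rfloor+1$, and partition the points into

- the two points $0,1$;
- work points $e_i$ and $e'_i$, for $i\in\mathbb Z_w$;
- a table $X$ consisting of the remaining $j-2-2w$ points.

The assumption on $s$ gives $|X|=(m/r)(1-O(1/\ln n))$, uniformly in $m$. Also $j\ge r+5$ for large $n$.

Each block $z$ acts on the points by a map $p\mapsto pz$. The five named blocks act as follows, fixing any point not mentioned.

| Block | Action |
|---|---|
| $\rho$ | $p\mapsto p+1$ |
| $\bar\rho$ | $p\mapsto p-1$ |
| $\tau$ | exchanges $0$ and $1$ |
| $\sigma$ | exchanges $\ell$ and $\ell+1$ |
| $\mu$ | sends $2$ to $3$ |

A *key* assigns an arbitrary map $X\to X$ to each key block. Key blocks fix all points outside $X$. The number of keys is $N_m=|X|^{(d-5)|X|}$, so uniformly in $m$,
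$$\ln N_m=\Big(k-1-O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big)\,m\ln m. \tag{5.1}$$

The *test program* with a given size and key has a start, a halt, and the following read instances.

- **Counter instances** $c_0,\dots,c_{\ell-1}$. The start leads to $c_0$. From $c_i$, the letter $\mathtt b$ leads to $(i,0)$, and every other letter leads to $c_{\min(i+1,\ell-1)}$.
- **Body instances** $(p,t)$, for each point $p$ and $0\le t<r$. A letter $x\ne\mathtt b$ leads to $(pz,0)$, where $z=\mathtt b^tx$. For $t<r-1$, the letter $\mathtt b$ leads to $(p,t+1)$. From $(p,r-1)$ it leads to $f_0$ if $p=0$, and to $f_1$ otherwise.
- **Final instances** $f_0,f_1$. Every letter leads from $f_0$ to the halt. From $f_1$, the letter $\mathtt b$ leads to the halt and the others lead back to $f_1$.

This program is complete and has exactly $m$ instances.

An *entry word* consists of $\mathtt a^i\mathtt b$, for some $i\ge0$, followed by blocks. It takes each test program to some instance $(p,0)$, and we say that it *reaches* $p$. If it uses no key block, this point depends only on the size of the program.

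The first property we need is that one word can steer all sizes independently. Its proof uses the classical device of a commutator as a conjunction, as in [2].

**Lemma 2.** Choose an even permutation of the points of each size. There is a short word in $\rho,\bar\rho,\tau,\sigma$ which acts as the chosen permutation in every size simultaneously.

To prove this, observe that each word in these four blocks has an inverse word valid in all sizes. The word $\tau_i=\bar\rho^{\,i}\tau\rho^i$ exchanges $i$ and $i+1$ modulo the degree. The square of a product of two transpositions is a 3-cycle if they share exactly one point, and is the identity otherwise.

Fix a size $m$ with parameters $j,\ell$. The word $\xi=(\tau_0\tau_{j-1})^2$ is a 3-cycle on $\{j-1,0,1\}$ in degree $j$. It is the identity in every larger degree.

The word $(\sigma\tau_{\ell-1})^2$ is a 3-cycle on $\{\ell-1,\ell,\ell+1\}$ in size $m$. It is the identity in every larger size of degree $j$. Conjugate it by a power of $\rho$ to obtain a word $\eta$ whose support in size $m$ is $\{1,2,3\}$.

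The supports of $\xi$ and $\eta$ in size $m$ share exactly one point, so their commutator is a 3-cycle there. In every larger size one of $\xi,\eta$ is the identity, and hence so is the commutator. In smaller sizes it is some even permutation.

Conjugation by words in $\tau_0,\dots,\tau_{j-2}$ gives every 3-cycle in size $m$, with the same two properties in other sizes. A conjugating word needs $O(n^3)$ blocks, and an even permutation is a product of at most $n$ 3-cycles. We can therefore produce any even permutation in size $m$ with $O(n^4)$ blocks, without disturbing larger sizes.

Now treat the sizes from largest to smallest. The correction required at each size is even, and it leaves the sizes already treated unchanged. The result has $O(n^5)$ blocks, which completes the proof.

Fix a size $m$ and distinct points $p,p'$ of that size. Lemma 2 gives a word $z$ which sends $p,p'$ to $2,3$ in size $m$ and is the identity in all other sizes. We call the short word $z\mu z^{-1}$ the *move* $[p\to p']$. In size $m$ it sends $p$ to $p'$ and fixes every other point. In all other sizes it fixes $0$ and $1$.

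Moves allow a word to consult the key.

**Lemma 3.** Fix a size $m$, a key block $\pi$, points $p,y\in X$, and a pair $\alpha=(\alpha_0,\alpha_1)\in\mathbb Z_w^2$. There is a short word of blocks $\Phi_\alpha$ which fixes $0$ and $1$ in every test program, and which in size $m$ sends each $e_i$ to $e_{i+\alpha_0}$ if $p\pi=y$ and to $e_{i+\alpha_1}$ otherwise.

The word makes one pass for each $i\in\mathbb Z_w$. Pass $i$ consists of
$$[e_i\to p],\qquad \pi,\qquad [y\to e'_{i+\alpha_0}],\qquad [y'\to e'_{i+\alpha_1}]\ \text{ for all }y'\in X\setminus\{y\}.$$
After the passes, append all the moves $[e'_i\to e_i]$.

A program at $e_i$ is unaffected before pass $i$. That pass takes it through $p$ and $p\pi$ to the required primed point. It stays there until the last moves remove the prime. Every factor fixes $0$ and $1$ in every size. This completes the proof.

## 6. A LOWER BOUND FOR EVERY SYNTHESIZER

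The next lemma says that any program within the allowance for size $m$ can be refuted at the expense of at most one test program of that size. No test program beyond the allowance is lost.

**Lemma 4.** There is a bound $L=n^{O(1)}$ with the following property. Let $n^{1/3}\le m\le n$, and let $H$ be any program with $|H|\le s(m)$. Then some skeleton $\langle u,I\rangle$ with $|u|\le L$ is

1. not executed by $H$;
2. executed by every test program of size greater than $s(m)$;
3. executed by the test programs of size $m$ for all keys but at most one.

For the proof, let $H(u)$ be the read instance at which $H$ arrives from its start by following $u$ through read instances. Put $H(u)=\mathit{fail}$ if there is no such path. This function has at most $s(m)$ values. If $H(u)=H(v)$, then $H(uz)=H(vz)$ for every $z$. We construct words $u,v$ which $H$ confuses in this way but which nearly all the relevant test programs distinguish.

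*First step: the larger sizes.* We find short entry words $u,v$ without key blocks such that
$$H(u)=H(v),\quad\text{and $u,v$ reach different points in every size above $s(m)$.}\tag{6.1}$$
If $s(m)\ge n$, take $u=v=\mathtt b$. Otherwise write $s(m)+1=rj'+\ell'+4$ with $1\le\ell'\le r$.

Every test program executes the skeletons
$$\langle\mathtt a^i\mathtt b^{r+2},\mathit{halt}\rangle,\qquad
\langle z\mathtt b^{r+1},\mathit{halt}\rangle,\qquad
\langle\mathtt b\,\mathtt b^r\mathtt a,\mathit{halt}\rangle,\qquad
\langle\mathtt b\rho\,\mathtt b^r\mathtt a,\mathit{read}\rangle,$$
where $0\le i<r$ and $z$ is any entry word. We use only short ones. If $H$ fails one that we use, that skeleton proves the lemma, so assume it executes them.

Say that a read instance of $H$ has *depth* $t$ if $\mathtt b^t$ leads from it, through read instances, to a halt. An instance has at most one depth. The displayed skeletons show that $H(\mathtt a^i)$ has depth $r+2$, and that $H(z\mathtt b^t)$ has depth $r+1-t$ for $0\le t\le r$. They also show that $H$ has a start, a halt, and two different instances of depth $1$. Hence at most $rj'+\ell'-1$ instances have depth between $2$ and $r+2$.

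There are two cases.

- If the instances $H(\mathtt a^i)$ for $0\le i<\ell'$ are distinct, set $h=j'$ and $u=v=\mathtt b$.
- If $H(\mathtt a^i)=H(\mathtt a^{i'})$ for some $i<i'<\ell'$, set $h=j'+1$, $u=\mathtt a^i\mathtt b$, and $v=\mathtt a^{i'}\mathtt b$. Every size of degree $j'$ above $s(m)$ has at least $\ell'$ counter instances. In those sizes $u,v$ reach the different points $i,i'$.

In both cases $H(u)=H(v)$, and $H$ has fewer than $rh$ instances of depth between $2$ and $r+1$. Call a size above $s(m)$ *unresolved* if $u,v$ reach the same point there. In both cases every unresolved size has degree at least $h$.

For $0\le g<h$, use Lemma 2 to choose a word $z_g$ which sends that common point to $g$ in each unresolved size and is the identity in all other sizes. Among the $rh$ instances
$$H(uz_g\mathtt b^t),\qquad 0\le g<h,\quad 0\le t<r,$$
two coincide. Their depths agree, so they have the same $t$ and different indices $g,g'$. Since $\mathtt b^t$ is a prefix of $\rho$,
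$$H(uz_g\rho)=H(uz_{g'}\rho)=H(vz_{g'}\rho).$$
Replace $u,v$ by $uz_g\rho$ and $vz_{g'}\rho$. The block $\rho$ is a permutation, so these words reach different points in every size above $s(m)$. This proves (6.1).

*Second step: the keys of size $m$.* Append to both words a word from Lemma 2, so that they reach $0$ and $1$ respectively in every size above $s(m)$. The points they reach in size $m$ do not yet depend on the key. Append at most two moves to send both of these points to $e_0$.

The following statements now hold, with $R$ the set of all keys of size $m$.

- $H(u)=H(v)$.
- In every test program of size above $s(m)$, the words $u,v$ reach $0,1$.
- In size $m$, the word $u$ reaches $e_0$ for every key. The word $v$ reaches $e_0$ for keys in $R$, and reaches $1$ for all other keys.

We preserve these statements while shrinking $R$. Take in turn each triple $(\pi,p,y)$ consisting of a key block and two table points, and form the words $\Phi_\alpha$ of Lemma 3. Since $w^2>s(m)$, there are $\alpha\ne\beta$ with $H(u\Phi_\alpha)=H(u\Phi_\beta)$. Let $\kappa$ be the product of the moves $[e_i\to1]$ for $i\ne0$, and replace
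$$u\ \text{ by }\ u\,\Phi_\alpha\Phi_{-\alpha}\kappa,\qquad\qquad v\ \text{ by }\ v\,\Phi_\beta\Phi_{-\alpha}\kappa .$$

The first statement is preserved because $H(v\Phi_\beta)=H(u\Phi_\beta)=H(u\Phi_\alpha)$. The second is preserved because all the new factors fix $0$ and $1$.

For the third, the new $u$ still reaches $e_0$, and the new $v$ still reaches $1$ for keys outside $R$. For a key in $R$, the point reached just before $\kappa$ in the new $v$ is $e_{\beta_0-\alpha_0}$ if $p\pi=y$, and $e_{\beta_1-\alpha_1}$ otherwise. When this subscript is nonzero, $\kappa$ sends the point to $1$, and we remove the key from $R$. At least one of the two subscripts is nonzero. The remaining keys therefore agree on whether $p\pi=y$.

After all the triples have been treated, $R$ contains at most one key. Append $[e_0\to0]$ to both words. Each of the skeletons
$$\langle u\mathtt b^r\mathtt a,\mathit{halt}\rangle,\qquad\langle v\mathtt b^r\mathtt a,\mathit{read}\rangle$$
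now satisfies (2) and (3). Since $H(u)=H(v)$, the program $H$ cannot execute both. There were $O(n^2)$ triples, each adding a short word, so the lengths have a polynomial bound independent of $H$ and $m$. This completes the proof.

The repeated use of collisions in the second step follows the idea of Angluin's approximate fingerprints for automata [1]. Two further features are needed here. The first step protects all larger test programs, even those with just one more instance than $H$. The second step leaves a single exceptional key, which will give the exact constant.

**Theorem 3.** Suppose the instruction set has a free read with $k\ge2$ outcomes, and $s(m)=O(m^{2-\varepsilon})$ for some $\varepsilon>0$. For all sufficiently large $n$ and every $s$-complete synthesizer, there are a complete program $P$ of size $n$ and a fixed enumeration for $P$ on which the expected number of revisions is at least
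$$\Big(k-1-O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big)\Lambda(n).$$
The implied constant does not depend on the synthesizer. The bound is reached during an initial segment whose traces have $n^{O(1)}$ instructions each.

The proof constructs a random enumeration and then fixes it by averaging. Initially, call a test program *live* if its size is a level of $n$ that is at least $n^{1/3}$. Test programs are counted by their keys. Repeatedly discard a uniformly chosen live program of the smallest live size, until one program $P$ remains. It has size $n$. Let $Z$ be the total number of discards, and put $\theta=1/(2Z)$.

At any stage, let $S$ be the set of skeletons $\langle u,I\rangle$ with $|u|\le L$ which all live programs execute. This finite nonempty set can only grow as programs are discarded. Its prefix tree is an incomplete program $P_S$, because its members are executed by a common program. The partial traces of $P_S$ are those whose skeletons are segments of members of $S$. Since the read is free, a program executes all these traces exactly when it executes $S$.

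Let $m$ be the smallest live size, and call an output *good* if it executes $S$ and has size at most $s(m)$. All traces presented at earlier stages are traces of $P_S$, so the sequence presented so far can be continued to an enumeration for $P_S$. Some live program of size $m$ executes $S$. By $s$-completeness, the outputs along this continuation are eventually good with probability one.

Present a finite part of the continuation, long enough that the last output is good with probability at least $1-\theta$. Call this time a *checkpoint*. We place a checkpoint before the first discard and after every discard. The traces presented depend on the earlier discards and on the distribution of the synthesizer, but not on its actual random choices.

Condition on the earlier discards, and suppose that $t$ programs of size $m$ are live and a discard remains to be made. If the output $H$ at the checkpoint is good, take the skeleton supplied by Lemma 4. It is not in $S$, because $H$ executes $S$. Every larger live program executes it, because all higher levels exceed $s(m)$. Hence exactly one live program fails to execute it, and that program has size $m$.

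With probability $1/t$, this program is discarded next. The skeleton then enters $S$, and a good output at the next checkpoint must differ from $H$. The probability of a revision between the two checkpoints is therefore at least
$$\frac{1-\theta}{t}-\theta\ \ge\ \frac1t-2\theta .$$

At each level $m$ used, $t$ runs from $N_m$ down to $1$, except that $t=1$ is omitted at level $n$. The expected number of revisions is thus at least
$$\sum_{\substack{m\text{ a level of }n\\ m\ge n^{1/3}}}\ln N_m\ -\ 2 .$$
The omitted levels contribute at most $n^{2/3}\ln n$ to $\Lambda(n)\ge n\ln n$. Equation (5.1) now gives the stated bound.

Some fixed order of discards attains at least this expectation. Every trace presented for that order has at most $L+2$ instructions and is executed by the surviving program $P$. Extend the sequence to an enumeration for $P$. This completes the proof.

For a deterministic synthesizer, the exceptional program is known and can be discarded every time. This forces $N_n-1=n^{(k-1-o(1))n}$ revisions. The gain in Theorem 2 therefore could not have come from a better analysis of the method of [3].

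**Corollary.** Under the assumptions of Theorem 3, the optimal worst-case expected number of revisions of an $s$-complete synthesizer, over programs of size at most $n$ and their fixed enumerations, is $(k-1+o(1))\Lambda(n)$. In particular, for fixed $\Delta$, $\gamma$, and $c$, the following values hold up to a factor $1+o(1)$.

| Allowance $s(m)$ | Optimal expected revisions |
|---|---|
| $m$ | $\dfrac{k-1}{2}\,n^2\ln n$ |
| $m+\Delta$, integer $\Delta\ge0$ | $\dfrac{k-1}{2(\Delta+1)}\,n^2\ln n$ |
| $m+\lfloor m^\gamma\rfloor$, $0<\gamma<1$ | $\dfrac{k-1}{2-\gamma}\,n^{2-\gamma}\ln n$ |
| $\lfloor cm\rfloor$, $c>1$ | $\dfrac{(k-1)c}{c-1}\,n\ln n$ |

The first assertion combines Theorems 2 and 3, since $M(n)$ is nondecreasing. In the first two rows, consecutive levels differ by $1$ and by $\Delta+1$. In the third, the gap near $m$ is $(1+o(1))m^\gamma$, so $\Lambda(n)\sim\int_1^n x^{1-\gamma}\ln x\,dx$. In the fourth, the levels are $nc^{-i}+O(1)$ for $i=0,1,\dots$, and a geometric sum gives the result.

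## 7. DISCUSSION

Under the assumptions of Theorem 3, most worst-case revisions are caused by the demand that the final program be shortest. One spare instance removes half of them. A fixed percentage of spare instances removes a factor of order $n$. Delaying the search does not avoid this cost, since Theorem 3 requires correctness and small size only in the limit.

The results have three limitations. The synthesizer still uses exhaustive search, and finding a smallest machine consistent with traces is NP-hard [4]. The upper bound does not cover a user who selects examples after inspecting the random proposals. The lower bound uses short traces but places no polynomial bound on their number.

The restriction on $s$ provides the roughly $2\sqrt{s(m)}$ work points at negligible cost. Theorem 2 holds for larger allowances as well, but we have not determined the optimal constant for them.

## REFERENCES

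[1] D. Angluin, "Negative results for equivalence queries," *Machine Learning* 5 (1990), 121–150.

[2] D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *Journal of Computer and System Sciences* 38 (1989), 150–164.

[3] A. W. Biermann and R. Krishnaswamy, "Constructing programs from example computations," *IEEE Transactions on Software Engineering* SE-2 (1976), 141–153.

[4] R. C. Dumitru, R. Yoshinaka, and A. Shinohara, "Learning deterministic finite-state machines from the prefixes of a single string is NP-complete," arXiv:2601.12621, 2026.

[5] R. Freivalds, J. Bārzdiņš, and K. Podnieks, "Inductive inference of recursive functions: complexity bounds," in *Baltic Computer Science*, Lecture Notes in Computer Science 502, 1991.

[6] E. M. Gold, "Language identification in the limit," *Information and Control* 10 (1967), 447–474.

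[7] Y. Ishigami and S. Tani, "VC-dimensions of finite automata and commutative finite automata with k letters and n states," *Discrete Applied Mathematics* 74 (1997).

[8] J. Laumen, L. Snel, and F. Vaandrager, "An L# based algorithm for active learning of minimal separating automata," arXiv:2605.15294, 2026.

[9] W. Maass, "On-line learning with an oblivious environment and the power of randomization," *Proceedings of COLT*, 1991.

[10] H. Papazov and N. Flammarion, "Learning algorithms in the limit," *Proceedings of COLT*, 2025; arXiv:2506.15543.
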